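# Patching a Given Line Cover into a Minimum Bends Tour

Claude

*Autonomous unpublished manuscript*

## Abstract

To visit points in the plane with few turns, one can first cover the points with lines and then patch the lines into a tour. We study the second step on its own. The lines are given, each point is assigned to one of them, and the tour must collect the points of each line in one straight run along it. The tour may cross itself. Call the cover *simple* if every line is assigned exactly one point.

For simple covers whose lines have at most $k\ge2$ directions, with connecting segments of arbitrary direction, we find in polynomial time a tour with at most $\mathrm{OPT}+2k-3$ bends. The dependence on $k$ is optimal up to a constant factor: for every $k\ge3$, it is NP-hard to guarantee an additive error below $\lfloor k/3\rfloor/2$. When both the cover and the tour are rectilinear, we obtain $\mathrm{OPT}+2$ bends for simple covers and $\frac54\mathrm{OPT}+2$ for arbitrary covers.

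The additive guarantees do not survive a second point per line. For every $\varepsilon>0$, the rectilinear minimum bends traveling salesman problem on $n$ points is NP-hard to approximate within an additive $n^{1-\varepsilon}$. This holds even if no axis-parallel line contains three of the points and the minimum line cover is unique.

## 1 Introduction

The minimum bends traveling salesman problem, introduced by Stein and Wagner [14], asks for a closed polygonal curve with as few segments as possible through $n$ given points. Two of their three algorithms compute a small set of lines covering the points and then spend about one more segment per line to connect them. For rectilinear tours this gives a 2-approximation. Their third algorithm treats points with distinct $x$-coordinates and distinct $y$-coordinates. It comes within two bends of the optimal rectilinear tour, but it chooses for itself which points are crossed horizontally and which vertically.

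In this paper we ask how well a line cover can be patched when it is *given*. The question arises whenever the direction of travel at a site is fixed in advance. A vehicle may have to drive straight through a gate, or a terminal on a two-layer chip may already lie on the horizontal layer. The question also separates two possible sources of difficulty in the original problem, namely choosing the lines and connecting them. We have not found it studied before.

For tours with arbitrary directions, the original problem is NP-hard [2] and APX-hard [6]. Bereg et al. [3] gave worst-case bounds and approximation algorithms for rectilinear paths in any dimension. The rectilinear problem is NP-hard in the plane by a result of Wang et al. [15], whose reduction encodes a cardinality-constrained covering problem in the choice of the lines. With one point per axis-parallel line, it is NP-hard in $\mathbb R^{10}$ [11] and in $\mathbb R^4$ [5]. Building a polygon from prescribed segments [12], or from points with prescribed edge orientations [4], is NP-hard when the polygon may not cross itself. Our tours have no such restriction.

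Closest in method is the work on milling with turn costs by Arkin et al. [1] and by Fekete and Krupke [8]. They match the ends of chosen strips to obtain a set of cycles, and then merge the cycles. Merging of this kind goes back to Gilmore and Gomory [10]. We also start from a matching. However, paying a constant for each cycle, as in [1], gives an error that is linear in $n$.

Our main algorithmic result is that, when each line is assigned one point, the total price of merging does not depend on the number of cycles. In the rectilinear case it is two bends (Section 3). So the additive guarantee of Stein and Wagner can be achieved for each of the $2^n$ minimum line covers of their point sets, relative to the best tour for that cover. With $k$ directions and unrestricted connecting segments, the price is at most $2k-3$ bends (Section 4). The proof uses a sweep with a stack, which turns all cycles sharing a direction into two paths at no cost.

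In Section 5 we show that, unless P = NP, every polynomial-time algorithm has an error linear in $k$. In particular, exact patching is NP-hard for three directions. We then show that two points per line rule out an additive error of $n^{1-\varepsilon}$, already for two directions. This last bound also holds for the original rectilinear problem, in which the cover is not prescribed.

We do not determine the best constant in front of $k$. We also leave open whether covers with one point per line and two directions can be patched exactly in polynomial time.

## 2 Preliminaries

A *tour* is a closed polygonal curve, given as a cyclic sequence of segments called *sides*. Its number of bends is its number of sides. It is *rectilinear* if its sides are alternately horizontal and vertical. Every side comes with a supporting line and may have length zero, so a rectilinear tour can reverse at a cost of two bends. As in [14], $\square\mathrm{MBTSP}(P)$ is the least number of sides of a rectilinear tour through the point set $P$.

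**Definition 2.1 (Cover)** *A cover $L$ of a set of $n$ points consists of $m\ge2$ distinct lines and an assignment of each point to one line through it, such that every line receives a point. The* piece *of a line is the smallest segment containing its assigned points. The cover is* simple *if every piece is a single point, and* rectilinear *if every line is horizontal or vertical.*

**Definition 2.2 (Line Cover Patching)**

**Given:** *A cover $L$.*

**Find:** *A tour with the fewest sides that* respects *$L$, meaning that each line of $L$ supports a side containing its piece.*

*We write $\mathrm{OPT}(L)$ for the optimal value. For a rectilinear cover, $\square\mathrm{OPT}(L)$ is the optimal value over rectilinear tours.*

Each piece has two closed *rays*. They start at its endpoints and run along its line away from the piece, in opposite directions. The *ray graph* has these $2m$ rays as its vertices. Two rays are adjacent if they belong to different pieces and meet.

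A matching $M$ in the ray graph links the pieces into *cycles* and $m-|M|$ open *chains*. Extending each piece to the points where its rays meet their partners draws every cycle and chain with one side per piece. A cycle has at least three pieces. Indeed, in a cycle of two pieces, all four rays would contain the crossing of the two lines, so both pieces would be that same point.

**Lemma 2.3** *(a) A matching with $q$ cycles and chains in total yields a tour respecting $L$ with at most $m+q$ sides.*

*(b) A tour respecting $L$ with $m+d$ sides yields a matching of size at least $m-d$, in which any cycle contains all the pieces.*

**Proof.** For (a), unmatch one pair in each cycle, and join the $q$ chains cyclically by $q$ segments.

For (b), choose for each piece a side that lies on its line and contains it. This side has one end on each ray of the piece. Whenever two chosen sides are consecutive, match the corresponding rays, which meet at the common end. At most $d$ of the $m$ gaps between successive chosen sides contain another side, so at least $m-d$ pairs are matched. Matched pairs follow the cyclic order of the tour, so a cycle must be the whole tour. □

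In particular, if $\nu$ is the size of a maximum matching in the ray graph, then
$$\mathrm{OPT}(L)\ge 2m-\nu. \tag{1}$$
Maximum matchings and minimum-weight perfect matchings can be found in polynomial time [7].

## 3 Patching a simple rectilinear cover with OPT+2 bends

The optimum for a simple rectilinear cover can be as small as $n$. It is at least $2n$ if all the lines are horizontal. We therefore need a lower bound that depends on the cover.

**Definition 3.1 (Loop system)** *A loop system for a rectilinear cover $L$ is a family of rectilinear tours, called* loops, *each with at least four sides, such that each line of $L$ supports a side of some loop containing its piece. Let $\lambda$ be the least total number of sides in a loop system.*

A rectilinear tour through two distinct points has at least four sides, so $\lambda\le\square\mathrm{OPT}(L)$. We compute $\lambda$ by the end-matching method of [1, 8].

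**Lemma 3.2** *A loop system with $\lambda$ sides can be found in polynomial time.*

**Proof.** Let $\rho,\rho'$ be rays of different pieces. Give this pair as its weight the fewest bends in a rectilinear path that leaves the origin of $\rho$ along $\rho$ and reaches the origin of $\rho'$ along $\rho'$. For perpendicular rays the weight is 1 if they meet and 3 otherwise. For parallel rays it is 2 if some perpendicular line meets both, and 4 otherwise. Give the two rays of a single piece weight 4, corresponding to a rectangle.

The portions of a loop system between successive pieces define a perfect matching of the rays, whose weight is at most the number of sides. Conversely, a perfect matching defines loops whose total number of sides equals its weight. Each of these loops has an even number of sides. None has only two, since that would be a cycle of two pieces. A minimum-weight perfect matching therefore gives the required system. □

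**Theorem 3.3** *Given a simple rectilinear cover $L$, a rectilinear tour respecting $L$ with at most $\square\mathrm{OPT}(L)+2$ bends can be found in polynomial time.*

**Proof.** Take an optimal loop system $Z_1,\dots,Z_r$. Let $s_j$ be a rightmost vertical side of $Z_j$, and number the loops so that the $x$-coordinates of these sides are nondecreasing. Both horizontal sides adjacent to $s_j$ have their right endpoints on $s_j$. If $s_j$ serves a piece, let $p_j$ be that point. Otherwise let $p_j$ be any point of $s_j$.

We build a path whose last side is always horizontal and heads east. Begin at the bottom of $s_1$, go up $s_1$, and follow $Z_1$ back to the start.

To add $Z_j$, prolong the last side eastward to the line of $s_j$. If it arrives at or below $p_j$, go up to the top of $s_j$ and follow the rest of $Z_j$ around to the bottom of $s_j$. Otherwise go down to the bottom of $s_j$ and follow the rest of $Z_j$ around to the top. In both cases the new vertical side contains $p_j$ and replaces $s_j$. The path again ends heading east.

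The final path has $\lambda$ sides and serves every piece. Its first side is vertical and its last is horizontal, so one more vertical side and one more horizontal side close it. □

The gap of 2 between $\lambda$ and $\square\mathrm{OPT}(L)$ does occur. Take horizontal lines through $\pm(-8,9)$ and $\pm(-1,2)$, and vertical lines through $\pm(9,8)$ and $\pm(2,1)$. Two squares give $\lambda=8$. Each of the four outer points has a ray with only one neighbor in the ray graph, and these four forced pairs close the outer square. Hence no tour respecting this cover has eight sides.

If $s_j$ serves a piece of positive length, the path may arrive in the middle of that piece, and the argument fails. We can still add each loop for one bend.

**Theorem 3.4** *Given any rectilinear cover $L$, a rectilinear tour respecting $L$ with at most $\frac54\square\mathrm{OPT}(L)+2$ bends can be found in polynomial time.*

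**Proof.** An optimal loop system has $r\le\lambda/4$ loops. Cut the first at any corner to obtain a path. Suppose that the last side of the current path heads east; the other cases are symmetric. Cut the next loop at an end of a rightmost vertical side. The horizontal side at the cut can be prolonged eastward, as can the last side of the path. Prolong both to a common vertical line and join them by one new side.

After $r-1$ such steps, at most three further sides close the path. The total is at most $\lambda+r+2$. □

## 4 Patching a simple cover with $k$ directions

From now on, the sides that connect pieces may have any direction unless we say otherwise. For an arbitrary cover, a maximum matching has $m-\nu$ chains and at most $m/3$ cycles. Lemma 2.3(a) and (1) then give a $4/3$-approximation. This is the familiar cycle-cover argument for the traveling salesman problem with distances one and two [13]. For simple covers we can avoid paying for each cycle.

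Let $L$ be simple. Let $Z_1,\dots,Z_r$ be cycles of a matching, and suppose that each $Z_j$ has a piece $p_j$ on a vertical line $\ell_j$. Number them so that $\ell_1,\dots,\ell_r$ appear from left to right.

**Definition 4.1 (Entering a cycle)** *Let $\rho$ be an unmatched ray at the end of a chain, and suppose that it meets $\ell_j$. The two rays of $p_j$ cover $\ell_j$, so $\rho$ meets one of them, say $\beta$. Let $\rho'$ be the partner of $\beta$. The operation* ENTER$(\rho,Z_j)$ *matches $\beta$ to $\rho$ instead of $\rho'$, and returns $\rho'$.*

After this operation the chain contains all of $Z_j$ and ends in $\rho'$. The ray $\rho'$ is not vertical, and it meets $\ell_j$. Therefore:

(∗) If $\rho'$ points right, it meets every $\ell_i$ with $i>j$. If it points left, it meets every $\ell_i$ with $i<j$.

In Section 3 we could arrange that the new ray always points right. With three or more directions, which way it points can depend on the entering ray. The algorithm in Figure 1 postpones the cycles that send it left, and uses them later to turn around.

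```
Function TWO-CHAINS(Z_1, ..., Z_r)
    let ρ = an auxiliary ray that points right and meets every ℓ_j
    let S = an empty stack
    for j = 1 to r
        save ρ, S and the matching
        ρ = ENTER(ρ, Z_j)
        while (ρ points left and S is not empty)
            ρ = ENTER(ρ, POP(S))
        if (ρ points left)
            let K_j = the chain formed by the cycles entered in this round
            restore ρ, S and the matching
            PUSH(S, Z_j)
    discard the auxiliary ray
    return the chain ending in ρ (if any), and K_j if Z_j is on top of S
```

Figure 1: Merging cycles that share a direction

**Lemma 4.2 (Two Chains Lemma)** *Let $L$ be simple, and consider any cycles of a matching that all have a line in one common direction. Their pieces can be rearranged into at most two chains in polynomial time.*

**Proof.** Choose coordinates in which the common direction is vertical, and run TWO-CHAINS. We claim that the following hold after round $j$.

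1. The ray $\rho$ points right and meets every $\ell_i$ with $i>j$.
2. Each of $Z_1,\dots,Z_j$ is either part of the chain ending in $\rho$, or unchanged and on the stack. Indices increase toward the top of the stack.
3. For each $Z_i$ on the stack, the recorded chain $K_i$ consists of exactly the pieces of $Z_i$ and of the cycles below it.

They hold trivially for $j=0$. In round $j$, the first call to ENTER is legal by property 1. The later calls are legal by (∗), because the ray points left and the indices decrease.

Suppose that a ray pointing right is returned. It meets some $\ell_i$ with $i\le j$, so (∗) gives property 1. The stack has only lost entries from its top, and these have joined the chain along with $Z_j$. So properties 2 and 3 hold too.

Otherwise, the round has strung $Z_j$ and the entire stack into one chain, which is $K_j$. Restoring the saved state and pushing $Z_j$ then preserves all three properties.

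After round $r$, properties 2 and 3 show that the returned chains partition the pieces. □

**Lemma 4.3** *Let $L$ be simple, and consider any cycles of a matching whose lines all have one of two fixed directions. Their pieces can be rearranged into at most one chain in polynomial time.*

**Proof.** After an affine map, the two directions are horizontal and vertical, and they alternate around each cycle. Let $\ell_j$ be the rightmost vertical line of $Z_j$. A ray returned by ENTER$(\cdot,Z_j)$ is horizontal and meets $\ell_j$. The other ray of its piece meets a vertical line strictly to the left of $\ell_j$. So the returned ray points right, and the stack stays empty. □

**Theorem 4.4** *Given a simple cover $L$ whose lines have at most $k\ge2$ directions, a tour respecting $L$ with at most $\mathrm{OPT}(L)+2k-3$ bends can be found in polynomial time.*

**Proof.** Let the directions be among $\delta_1,\dots,\delta_k$, and compute a maximum matching in the ray graph. For $i=1,\dots,k-2$ in turn, apply Lemma 4.2 to the remaining cycles that use $\delta_i$. The cycles left over use only $\delta_{k-1}$ and $\delta_k$, and we apply Lemma 4.3 to them.

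There are now no cycles and at most $(m-\nu)+2(k-2)+1$ chains. Lemma 2.3(a) gives a tour with at most $2m-\nu+2k-3$ sides, and (1) completes the proof. □

## 5 Limits on additive approximation

Theorem 4.4 gives a bounded error under two conditions: few directions, and one point per line. We show that both are needed. The two reductions start from the same problem about permutations.

### 5.1 Switchings

Let $N$ be a multiple of 4. Divide the *tracks* $1,\dots,N$ into consecutive *blocks* of four.

**Definition 5.1 (Switching)** *A switching is a permutation $\mu$ of the tracks that maps each block to itself and satisfies $|\mu(i)-i|\le1$ for all $i$. A permutation $\sigma$ of the tracks is* solvable *if, for some switching $\mu$, the permutation $\sigma\mu: i\mapsto\sigma(\mu(i))$ has a single cycle.*

Equivalently, a switching is a product of disjoint transpositions, each swapping two neighboring tracks in one block. The next proof uses the correspondence between transpositions and spanning trees found in [10].

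**Lemma 5.2** *Deciding whether $\sigma$ is solvable is NP-hard.*

**Proof.** Deciding whether a cubic graph $G$ has a Hamiltonian path is NP-complete [9, problem GT39]. For each edge $uv$ of $G$, make a block whose tracks are labeled $u',u,v,v'$, in this order. Every label occurs three times. Let $\sigma$ permute the three tracks of each label cyclically.

A switching $\mu$ defines a multigraph $G_\mu$ on the labels, with one edge for each transposition. The tracks of a component of $G_\mu$ form a set invariant under both $\sigma$ and $\mu$. So if $\sigma\mu$ has one cycle, then $G_\mu$ is connected. Conversely, if $G_\mu$ is connected, keep only the transpositions of a spanning tree. Applied one at a time, each merges two different cycles, and a single cycle remains. Thus $\sigma$ is solvable if and only if some $G_\mu$ is connected.

Given a Hamiltonian path, swap the middle pair in the blocks of its edges, and swap both outer pairs in all other blocks. Every vertex $v$ has an edge outside the path, so $v'$ is joined to $v$. Hence $G_\mu$ is connected.

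Now suppose that $G_\mu$ is connected. The only possible neighbor of $v'$ is $v$. So the edges whose middle pairs are swapped form a connected spanning subgraph of $G$. Moreover, some block at each vertex $v$ swaps $v$ with $v'$, and that block cannot swap its middle pair. The subgraph therefore has maximum degree at most 2, and it contains a Hamiltonian path. □

We will repeatedly use one observation. If $\pi$ is a permutation of a finite set and $f(\pi(i))\ge f(i)$ for all $i$, then summing over $i$ shows that equality holds throughout.

### 5.2 The error must grow linearly with $k$

Given $\sigma$, we construct a simple cover $\Gamma$ with three directions. Write each track as $i=4b+r$ with $1\le r\le4$, and define integers as follows.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $\xi_i$ | $5b$ | $5b+2$ | $5b+4$ | $5b+4$ |
| $\zeta_i$ | $15b+4$ | $15b+4$ | $15b+2$ | $15b$ |
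| $a_i$ | $15b+3$ | $15b+1$ | $5b+1$ | $5b+3$ |

The offsets $o_i=\zeta_i-\xi_i$ are distinct even integers, and $o_4$ is the smallest. Call track $i$ *low* if $r\le2$ and *high* otherwise. Let $\eta=1/(600N)$.

We specify each piece by its point and the direction of one ray, its *back* ray. The opposite ray is its *front* ray.

| Piece | Point | Back ray |
|---|---|---|
| $B_i$ | $(\eta\xi_i,\ \eta\zeta_i)$ | southwest, slope 1 |
| $C_i$, $i\ne4$ | $(2+2\eta\sigma(i),\ 2+2\eta\sigma(i)+\eta(o_i-1))$ | north |
| $C_4$ | $(2+2\eta\sigma(4),\ 5/4)$ | north |
| $H_i$, $i$ low | $(2+\eta(2i-1),\ \eta a_i)$ | east |
| $H_i$, $i$ high | $(2+\eta(2i-1),\ 1+2\eta i)$ | east |
| $V_i$, $i$ high | $(\eta a_i,\ 1+\eta(2i-1))$ | north |

Let $A_i$ denote $H_i$ if $i$ is low and $V_i$ if $i$ is high. We write $X\to Y$ when the front ray of $X$ meets the back ray of $Y$.

**Lemma 5.3** *The edges of the ray graph of $\Gamma$ that involve a back ray are exactly the following.*

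1. *$A_i\to B_j$, where $i$ is in an earlier block than $j$, or they are in the same block and $|i-j|\le1$.*
2. *$B_i\to C_j$, where $o_i\ge o_j$.*
3. *$C_i\to H_j$, where $\sigma(i)\ge j$.*
4. *$H_i\to V_j$, where $i$ and $j$ are high and $i\ge j$.*

**Proof.** The terms involving $\eta$ change each coordinate by at most $1/100$. So the lines form five narrow bundles. These lie around $y=x$ for the $B_i$, around $x=2$ for the $C_i$, around $y=0$ and $y=1$ for the low and high $H_i$, and around $x=0$ for the $V_i$.

The back ray of $B_j$ runs southwest from near $(0,0)$, so it can meet only lines of the $A_i$. It meets the line of a low $A_i$ exactly when $\zeta_j\ge a_i$, and that of a high $A_i$ exactly when $\xi_j\ge a_i$. By the first table, this is condition 1.

The back ray of $C_j$ runs north from near $(2,2)$ or $(2,5/4)$, so it can meet only the lines $y=x+\eta o_i$. For $j\ne4$ it meets those with $o_i\ge o_j-1$, and for $j=4$ it meets them all. This is condition 2.

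The back ray of $H_j$ runs east from near $(2,0)$ or $(2,1)$. It meets exactly the lines of the $C_i$ with $2\sigma(i)\ge2j-1$. The back ray of $V_j$ runs north from near $(0,1)$. It meets exactly the lines of the high $H_i$ with $2i\ge2j-1$. These are conditions 3 and 4.

In each case the crossing lies in the interior of the front ray of the other piece. □

**Lemma 5.4** *(a) If $\sigma$ is solvable, the pieces of $\Gamma$ can be linked into one chain whose unmatched rays are the back ray of $C_4$ and the front ray of $B_4$.*

*(b) If $\sigma$ is not solvable, every matching in $\Gamma$ that matches all back rays, except possibly that of $C_4$, has a cycle avoiding $C_4$.*

**Proof.** For a switching $\mu$, let $M_\mu$ consist of all the pairs
$$A_i\to B_{\mu(i)},\qquad B_i\to C_i\ \ (i\ne4),\qquad C_i\to H_{\sigma(i)},\qquad H_i\to V_i\ \ (i\text{ high}).$$
Adding $B_4\to C_4$ gives a perfect matching that leads from each $A_i$ to $A_{\sigma\mu(i)}$. Its cycles correspond to those of $\sigma\mu$. Removing this pair again opens only the cycle through $C_4$. This proves (a). It also proves (b) for any matching that contains some $M_\mu$.

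Now take any matching as in (b). By Lemma 5.3, the back rays of the $B_j$ are matched bijectively to the front rays of the $A_i$, say $A_i\to B_{\mu(i)}$. The block of $\mu(i)$ is never earlier than that of $i$, so it is always the same block. Hence $\mu$ is a switching.

The back ray of $C_j$ with $j\ne4$ cannot be matched to $B_4$. So in each of cases 2, 3 and 4, the back rays that must be matched are exactly as numerous as the front rays available to them. The inequalities in these cases must therefore be equalities, and the matching contains $M_\mu$. □

To multiply the gap, we flatten copies of $\Gamma$ by affine maps and lay them across one another like the spokes of a wheel. Flattened copies of a point set are also used, in a different arrangement, in [6].

**Theorem 5.5** *For every $t\ge1$, it is NP-hard to distinguish $\mathrm{OPT}(L)=n$ from $\mathrm{OPT}(L)\ge n+t/2$ for simple covers $L$ of $n$ points with $3t$ directions.*

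**Proof.** Let $g(x,y)=2y-x-1$. Up to an error of $3/100$, the values of $g$ at the points of $\Gamma$ are as follows.

| Piece | $B_i$ | low $H_i$ | high $H_i$ | $V_i$ | $C_i$, $i\ne4$ | $C_4$ |
|---|---|---|---|---|---|---|
| $g$ at the point | $-1$ | $-3$ | $-1$ | $1$ | $1$ | $-1/2$ |
| $g$ along the back ray | falls | falls | falls | rises | rises | rises |

Thus every back ray other than that of $C_4$ avoids the strip $|g|\le1/4$. The back ray of $C_4$ and the front ray of $B_4$ both cross the entire strip.

Let $L$ be the union of the images of $\Gamma$ under the invertible affine maps
$$(x,y)\mapsto(X,Y)=\big(g(x,y),\ s\,g(x,y)+x/20\big),\qquad s=1,\dots,t.$$
Every line of $\Gamma$ has an equation $x=ag+c$ with $a\in\{-1,0,1\}$ and $-1\le c\le3$. Its image in copy $s$ is $Y=(s+a/20)X+c/20$, so $L$ has $3t$ directions. For lines in different copies, the slopes differ by at least $9/10$ and the intercepts by at most $1/5$. Such lines therefore cross at $|X|\le2/9<1/4$.

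It follows that a back ray other than that of a $C_4$ meets no ray of another copy. It also follows that the front ray of each $B_4$ meets the back ray of $C_4$ in every other copy. It does so in its own copy too, by Lemma 5.3.

If $\sigma$ is solvable, link the $t$ chains of Lemma 5.4(a) cyclically. This gives a tour with $n$ sides.

Suppose that $\sigma$ is not solvable and that a tour with $n+d$ sides respects $L$. The matching of Lemma 2.3(b) leaves at most $2d$ rays unmatched, and it has no cycle that omits a piece. By Lemma 5.4(b), every copy contains an unmatched ray. Hence $d\ge t/2$. □

**Corollary 5.6** *Assume P ≠ NP. For each $k\ge3$, no polynomial-time algorithm patches all simple covers with at most $k$ directions with additive error less than $\lfloor k/3\rfloor/2$. If the number of directions is unrestricted, none has additive error $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.*

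**Proof.** For the first claim, take $t=\lfloor k/3\rfloor$. For the second, note that the construction has $n=7Nt/2$ points and takes time polynomial in $N$ and $t$. Taking $t=N^{\lceil3/\varepsilon\rceil}$ makes $t/2>n^{1-\varepsilon}$. □

### 5.3 Two points per line

We now return to two directions and let each piece have two points. The lower bound will hold for all rectilinear tours, whether or not they respect the cover.

Given $\sigma$, add two *end tracks* $0$ and $N+1$. Each is a block by itself and is fixed by all switchings. Modify $\sigma$ to $\sigma'$ by setting $\sigma^{-1}(1)\mapsto0\mapsto N+1\mapsto1$. For every switching $\mu$, the permutation $\sigma'\mu$ has as many cycles as $\sigma\mu$, and the two end tracks lie on the same cycle.

Let $K=N+2$. Place $t$ copies of this instance one after another, renumbering the tracks $1,\dots,tK$. Let $\tau$ act as $\sigma'$ on each copy. Call the pairs $\{sK,sK+1\}$, for $1\le s<t$, the *seams*.

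For each track $i$ and each $f\in\mathbb Z_4$, let $S^f_i$ be the segment from $(-\alpha^f_i,i)$ to $(\omega^f_i,i)$, rotated clockwise about the origin through $f$ right angles. Its back ray is at the first endpoint and its front ray is at the second. The parameters are the following positive integers.

- $\omega^0_i=\alpha^1_i$ equals $i-1$ if $i-1$ is in the block of $i$, and equals $i$ otherwise.
- $\omega^1_i=\tau(i)$, and $\alpha^2_i$ is the first track of the copy containing $i$.
- $\omega^2_i=\alpha^3_i$ equals $i-1$ if $\{i-1,i\}$ is a seam, and equals $i$ otherwise.
- $\omega^3_i=\alpha^0_i=i$.

There are $m=4tK$ segments and $n=2m$ endpoints. Shorten the segments at their $n$ ends by the distinct amounts $1/(n+1),\dots,n/(n+1)$. Let $P$ be the resulting set of endpoints.

Each point of $P$ has one integer coordinate and one non-integer coordinate, and the non-integer coordinates are all different. So two points share an $x$- or $y$-coordinate only if they are the ends of one segment. The $m$ lines of the segments therefore form the unique minimum rectilinear line cover $L$ of $P$.

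**Lemma 5.7** *The edges of the ray graph of $L$ are exactly the following.*

1. *$S^0_i\to S^1_j$, where $i$ and $j$ are in the same block and $|i-j|\le1$.*
2. *$S^1_i\to S^2_j$, where $i$ and $j$ are in the same copy and $j\ge\tau(i)$.*
3. *$S^2_i\to S^3_j$, where $i=j$ or $\{i,j\}$ is a seam.*
4. *$S^3_i\to S^0_i$.*

**Proof.** Every ray lies in one open quadrant. Each quadrant contains the front rays of one family $S^f$ and the back rays of $S^{f+1}$. Rays of the same family lie on distinct parallel lines, so the only possible edges have the form $S^f_i\to S^{f+1}_j$.

For $f=0$, the two lines cross at $(j,i)$. Before shortening, this point lies on both rays exactly when $j\ge\omega^f_i$ and $i\ge\alpha^{f+1}_j$. By rotation, the same criterion holds for every $f$. Shortening by less than 1 does not change these comparisons between integers. Substituting the parameters gives the four cases. □

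**Theorem 5.8** *Fix $\varepsilon>0$. It is NP-hard to distinguish $\square\mathrm{MBTSP}(P)=n/2$ from $\square\mathrm{MBTSP}(P)>n/2+n^{1-\varepsilon}$ for sets $P$ of $n$ points in the plane. This holds even if every axis-parallel line contains at most two points of $P$ and the minimum rectilinear line cover $L$ is unique. The same gap is NP-hard for $\square\mathrm{OPT}(L)$.*

**Proof.** Suppose that $\sigma$ is solvable. Use a solving switching in every copy for case 1 of Lemma 5.7. Take $j=\tau(i)$ in case 2, and $j=i$ in cases 3 and 4. This gives one cycle per copy. Exchanging the two partners in case 3 at each seam merges these cycles into one. The result is a rectilinear tour that respects $L$ and has $m=n/2$ sides. No rectilinear tour has fewer, since a side contains at most two points.

Now suppose that $\sigma$ is not solvable. Consider any rectilinear tour through $P$, and let it have $m+d$ sides. Call a segment *kept* if some side contains it, and choose one such side for each kept segment. If $u$ segments are not kept, their endpoints require $2u$ further sides. So $(m-u)+2u\le m+d$, which gives $u\le d$. The number of unchosen sides is $d+u\le2d$.

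Call a segment *damaged* if it is not kept, or if its chosen side is next to an unchosen side. At most $d+4d=5d$ segments are damaged.

Assume that $t>5d$, so that some copy has no damaged segment. Match the rays of consecutive chosen sides, as in Lemma 2.3(b). Every ray of this copy is then matched. By Lemma 5.7, its pairs from case 1 form a switching $\mu$. Its pairs from case 2 form a bijection with $j\ge\tau(i)$, and hence with $j=\tau(i)$. Its pairs from cases 3 and 4 stay on their tracks, except possibly at the two end tracks.

Since $\sigma$ is not solvable, $\sigma'\mu$ has a cycle containing neither end track. The chosen sides along this cycle close up without visiting the other segments of the copy. This is impossible in a single tour. Therefore $d\ge t/5$.

Finally, $n=8tK$ and $K\ge6$. Taking $t=K^{\lceil4/\varepsilon\rceil}$ gives $t/5>n^{1-\varepsilon}$, and the construction has polynomial size. □

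## References

[1] E. M. Arkin, M. A. Bender, E. D. Demaine, S. P. Fekete, J. S. B. Mitchell, and S. Sethia. Optimal covering tours with turn costs. *SIAM Journal on Computing*, 35(3):531–566, 2005.

[2] E. M. Arkin, J. S. B. Mitchell, and C. D. Piatko. Minimum-link watchman tours. *Information Processing Letters*, 86(4):203–207, 2003.

[3] S. Bereg, P. Bose, A. Dumitrescu, F. Hurtado, and P. Valtr. Traversing a set of points with a minimum number of turns. *Discrete & Computational Geometry*, 41(4):513–532, 2009.

[4] T. Biedl, S. Durocher, and J. Snoeyink. Reconstructing polygons from scanner data. *Theoretical Computer Science*, 412(32):4161–4172, 2011.

[5] B. Chitturi and J. Pai. Minimum-link rectilinear covering tour is NP-hard in $R^4$. arXiv:1810.00529, 2018.

[6] A. Dumitrescu and M. Jiang. On the approximability of covering points by lines and related problems. arXiv:1312.2549, 2013.

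[7] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

[8] S. P. Fekete and D. Krupke. Covering tours and cycle covers with turn costs: hardness and approximation. arXiv:1808.04417, 2018.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[10] P. C. Gilmore and R. E. Gomory. Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. *Operations Research*, 12:655–679, 1964.

[11] M. Jiang. On covering points with minimum turns. *International Journal of Computational Geometry and Applications*, 25:1–9, 2015.

[12] R. Jiang, K. Jiang, and M. Jiang. Linking disjoint segments into a simple polygon is hard. arXiv:2108.12812, 2021.

[13] C. H. Papadimitriou and M. Yannakakis. The traveling salesman problem with distances one and two. *Mathematics of Operations Research*, 18(1):1–11, 1993.

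[14] C. Stein and D. P. Wagner. Approximation algorithms for the minimum bends traveling salesman problem. Technical Report TR2000-367, Dartmouth College, 2000. Also in *Proceedings of IPCO*, LNCS 2081, 2001.

[15] J. Wang, P. Tan, J. Yao, Q. Feng, and J. Chen. On the minimum link-length rectilinear spanning path problem: complexity and algorithms. *IEEE Transactions on Computers*, 63(12):3092–3100, 2014.
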